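\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\mat}{\mathbf}
\newcommand{\vct}{\boldsymbol}
\newcommand{\A}{\mathbf A}
\newcommand{\hA}{\widehat{\mathbf A}}
\newcommand{\E}{\mathbf E}
\newcommand{\mP}{\mathbf P}
\newcommand{\hP}{\widehat{\mathbf P}}
\newcommand{\hQ}{\widehat{\mathbf Q}}
\newcommand{\Ex}{\mathcal E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Range}{\operatorname{Range}}
\newcommand{\Null}{\operatorname{Null}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{question}{Question}

\title{The Exact Worst-case Error of Truncated SVD\\ in High-rank Matrix Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

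\begin{document}
\maketitle

\begin{abstract}
Given an estimate $\hA$ of an arbitrary matrix $\A$ with $\|\hA-\A\|_2\le\delta$, we determine \emph{exactly} how far the squared Frobenius error of the truncated SVD $\hA_k$ can exceed that of the best rank-$k$ approximation $\A_k$. The answer is an explicit function of $\delta$ and the top $2k$ singular values of $\hA$. No other rank-$k$ estimator improves on it by more than a factor of two. We also obtain three results in terms of the spectrum of $\A$:
\begin{enumerate}
\item \emph{Sharp constants}: $\|\hA_k-\A\|_F\le\|\A-\A_k\|_F+\sqrt{5k}\,\delta$. This strengthens the main theorem of Du, Wang and Singh, and needs neither positive semi-definiteness nor small $\delta$.
\item \emph{Separated spectra}: we find the exact worst-case error for every $\A$ with $\sigma_k(\A)-\sigma_{k+1}(\A)>2\delta$.
\item \emph{All spectra}: we find the worst-case excess error, up to universal constants, for every $\A$ and $\delta$. For power-law spectra and small $\eta=\delta/\sigma_{k+1}(\A)$, the approximation ratio is $1+O(\eta^2\log(1/\eta))$, where the earlier guarantee was $1+O(\sqrt\eta)$.
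\end{enumerate}
\end{abstract}

\section{Introduction}

Let $\A$ be an unknown matrix, possibly of full rank, and suppose we hold an estimate $\hA$ with $\|\hA-\A\|_2\le\delta$. Matrix concentration inequalities supply such estimates in many statistical problems. To obtain accuracy in Frobenius norm, one usually keeps only the top $k$ singular triplets of $\hA$. The benchmark for the resulting matrix $\hA_k$ is the error $T=\|\A-\A_k\|_F$ of the best rank-$k$ approximation of $\A$.

\citet{am} proved $\|\hA_k-\A\|_F\le T+\sqrt k\delta+2k^{1/4}\sqrt{\delta\|\A_k\|_F}$. \citet{dws} removed the dependence on $\|\A_k\|_F$. Their main theorem states that if $\A$ is positive semi-definite (PSD), $\hA$ is symmetric and $\delta=\epsilon^2\sigma_{k+1}(\A)$ with $\epsilon\in(0,1/4]$, then
\begin{equation}\label{eq:dws}
\|\hA_k-\A\|_F\le(1+32\epsilon)\,T+102\sqrt{2k}\,\delta .
\end{equation}
For $\A$ of rank $k$, \citet{lhz} proved the sharp bound $\sqrt5\|(\hA-\A)_k\|_F$, along with versions for other Schatten norms. They asked for an extension to approximately low-rank matrices. For arbitrary $\A$ and $\delta$, the best bound we know of is due to \citet{kumar}:
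\begin{equation}\label{eq:kumar}
\|\hA_k-\A\|_F\le(2+\sqrt2)\,(T+\sqrt k\,\delta).
\end{equation}

In this paper we solve the extremal problem behind these inequalities. For every $\hA$ and $\delta$, we compute the maximum of $\|\hA_k-\A\|_F^2-T^2$ over all $\A$ within distance $\delta$ of $\hA$. We then fix $\A$ and maximize over $\hA$. This second problem is solved exactly when the $k$th spectral gap exceeds $2\delta$, and up to universal constants in all cases. The answers depend on $k$ different gaps in the spectrum, none of which appears in Eqs.~\eqref{eq:dws} and \eqref{eq:kumar}.

All three applications considered by \citet{dws} improve as a result.

\paragraph{High-rank matrix completion}
For relative error $1+O(\epsilon)$, their sample complexity contains the factor $\max\{\epsilon^{-4},k^2\}/\sigma_{k+1}(\A)^2$. We replace it by $k/(\epsilon^2T^2)$. The new factor is never larger, and it is of order $1/(\epsilon^2\sigma_{k+1}(\A)^2)$ for power-law spectra.

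\paragraph{High-rank matrix de-noising}
We obtain a bias-variance bound in which the bias has coefficient exactly one, at every noise level. The coefficient is $1+32\epsilon$ in Eq.~\eqref{eq:dws} and $2+\sqrt2$ in Eq.~\eqref{eq:kumar}.

\paragraph{Low-rank estimation of high-dimensional covariance}
The same replacement as in matrix completion applies to the number of Gaussian samples.

\paragraph{Notations}
Matrices are real and $m\times n$. After transposing if necessary, $m\le n$. We assume $\delta>0$ and $1\le k\le m/2$; see Remark~\ref{rem:dim} for larger $k$. The singular values of $\mat M$ are $\sigma_1(\mat M)\ge\dots\ge\sigma_m(\mat M)$, and $\mat M_k$ is the rank-$k$ truncation of an SVD of $\mat M$, with ties broken arbitrarily. We write $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\langle\cdot,\cdot\rangle$ for the trace inner product. Put $\E=\hA-\A$, $\sigma_j=\sigma_j(\A)$ and $\hat\sigma_j=\sigma_j(\hA)$. We pair singular values outwards from the cut-off:
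\[
p_i=\sigma_{k+1-i},\quad q_i=\sigma_{k+i},\qquad \hat p_i=\hat\sigma_{k+1-i},\quad \hat q_i=\hat\sigma_{k+i}\qquad(1\le i\le k).
\]
The \emph{excess error} of a matrix $\mat B$ of rank at most $k$ is
\begin{equation}\label{eq:excess}
\Ex(\A,\mat B)=\|\mat B-\A\|_F^2-\|\A-\A_k\|_F^2=\|\mat B\|_F^2-2\langle\mat B,\A\rangle+\|\A_k\|_F^2 .
\end{equation}
All projectors are orthogonal, and $\mP^\perp=\mat I-\mP$. Finally, $z_+=\max\{z,0\}$, and $\asymp$ denotes equality up to constant factors.

\section{Worst-case Frobenius-norm Error and Applications}

Our main result is a formula for the largest excess error that is compatible with the data. Define
\[
H(g)=\max_{0\le s\le1}\,(2\delta s-gs^2)=\begin{cases}2\delta-g,&0\le g\le\delta,\\ \delta^2/g,&g\ge\delta.\end{cases}
\]

\begin{theorem}\label{thm:main}
For every $\hA$ and every $\delta>0$,
\begin{equation}\label{eq:main}
\max_{\A:\ \|\hA-\A\|_2\le\delta}\Ex(\A,\hA_k)=k\delta^2+\sum_{i=1}^k(\hat p_i+\hat q_i)\,H(\hat p_i-\hat q_i).
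\end{equation}
If $\hA_k$ is replaced by any other matrix of rank at most $k$, the maximum is at least half of the right-hand side.
\end{theorem}

\begin{remark}
The right-hand side can be computed from $\hA$ and $\delta$. By Weyl's inequality $T^2\ge\sum_{j>k}(\hat\sigma_j-\delta)_+^2$, so one can also certify a relative error without knowing the spectrum of $\A$.
\end{remark}

The next statement can be compared directly with earlier work.

\begin{corollary}\label{cor:sharp}
If $\|\hA-\A\|_2\le\delta$, then
\begin{align}
\|\hA_k-\A\|_F^2&\le T^2+4\delta\sum_{j=k+1}^{2k}\sigma_j+5k\delta^2,\label{eq:sq}\\
\|\hA_k-\A\|_F&\le T+\sqrt{5k}\,\delta.\label{eq:norm}
\end{align}
For every prescribed value of $\sigma_{k+1}$, equality holds in Eq.~\eqref{eq:sq} for some PSD pair $\A,\hA$. The constant $\sqrt5$ in Eq.~\eqref{eq:norm} is optimal. Eq.~\eqref{eq:norm} also holds with $\|\E_k\|_F$ in place of $\sqrt k\delta$.
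\end{corollary}

\begin{remark}\label{rem:dim}
The upper bounds in Theorem~\ref{thm:main} and Corollary~\ref{cor:sharp} hold for all $k\le m$, with missing singular values set to zero. To see this, pad the matrices with zero rows and columns.
\end{remark}

Compared with Eq.~\eqref{eq:dws}, Eq.~\eqref{eq:norm} drops the term $32\epsilon T$, lowers $102\sqrt2$ to $\sqrt5$, and applies to all matrices and all $\delta$. It lowers both coefficients of Eq.~\eqref{eq:kumar}. The last assertion of the corollary answers the Frobenius case of the question of \citet{lhz}.

For a particular $\A$, the error can be far smaller than Corollary~\ref{cor:sharp} suggests. The best possible bound for a given $\A$ is
\[
W(\A,\delta)=\sup\bigl\{\Ex(\A,\hA_k):\ \|\hA-\A\|_2\le\delta\bigr\},
\]
where the supremum includes all ways of breaking ties. We can evaluate it whenever the perturbation is too small to close the $k$th gap.

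\begin{theorem}\label{thm:gap}
Let $h(g)=\frac12\bigl(g-\sqrt{g^2-4\delta^2}\bigr)$. If $\sigma_k-\sigma_{k+1}>2\delta$, then
\[
W(\A,\delta)=k\delta^2+\sum_{i=1}^k(p_i+q_i)\,h(p_i-q_i).
\]
\end{theorem}

Related $2\times2$ expressions occur in the off-diagonal perturbation bounds of \citet{lili} and \citet{zhangli}. Those results control eigenvalue and singular value shifts through a minimal gap, whereas the formula above is attained for each individual spectrum.

Without a gap, we must allow arbitrary pairings of singular values. Let $\psi(g)=\min\{g,\delta^2/g\}$, with $\psi(0)=0$, and define
\[
\Psi=\max_\pi\sum_{j=1}^k\psi(\sigma_j-\sigma_{\pi(j)}),
\]
where $\pi$ ranges over injections from $\{1,\dots,k\}$ to $\{k+1,\dots,m\}$.

\begin{theorem}\label{thm:all}
For every $\A$ and every $\delta>0$,
\[
\max\{k\delta^2,\ 2\sigma_{k+1}\Psi\}\ \le\ W(\A,\delta)\ \le\ 5k\delta^2+656\,\sigma_{k+1}\Psi .
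\]
\end{theorem}

When $\A$ is PSD, the lower bounds in Theorems~\ref{thm:gap} and \ref{thm:all} are realized by PSD matrices $\hA$. Both theorems therefore remain true in the setting of Eq.~\eqref{eq:dws}.

We illustrate Theorem~\ref{thm:all} on two standard spectral profiles.

\begin{corollary}[Power-law spectral decay]\label{cor:power}
Let $\sigma_j=j^{-\beta}$ with $\beta>1/2$, and suppose $\eta=\delta/\sigma_{k+1}\le1$. Put $\Lambda=1+\log\min\{k,1/\eta\}$. Then, with constants depending only on $\beta$,
\[
W(\A,\delta)\asymp k\delta^2\Lambda\qquad\text{and}\qquad
\sup_{\|\hA-\A\|_2\le\delta}\frac{\|\hA_k-\A\|_F}{T}-1\asymp\eta^2\Lambda .
\]
\end{corollary}

For the last quantity, Eq.~\eqref{eq:dws} gives $O(\sqrt\eta)$, and even Eq.~\eqref{eq:norm} gives only $O(\eta)$.

\begin{corollary}[Exponential spectral decay]\label{cor:exp}
If $\sigma_j=e^{-cj}$ with $c>0$, then $W(\A,\delta)\asymp k\delta^2$ for all $\delta>0$, with constants depending only on $c$.
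\end{corollary}

The corollaries are proved in Appendix~\ref{sec:cor}. In the applications below, $\A$ is an $n\times n$ PSD matrix with $T>0$, $\epsilon\in(0,1]$, and $C$ is a sufficiently large universal constant. By Eq.~\eqref{eq:norm},
\begin{equation}\label{eq:suff}
\|\hA-\A\|_2\le\epsilon T/\sqrt{5k}\quad\Longrightarrow\quad\|\hA_k-\A\|_F\le(1+\epsilon)T .
\end{equation}

\subsection{High-rank matrix completion}

Assume the spikeness condition $n\max_{i,j}|\A_{ij}|\le\mu_0\|\A\|_F$, which forces $\mu_0\ge1$. Entries on and above the diagonal are observed independently with probability $\rho$. The symmetric matrix $\hA$ equals $\A_{ij}/\rho$ at observed positions and zero elsewhere. Fix $\zeta\in(0,1)$ and let $v=\mu_0^2\|\A\|_F^2\log(n/\zeta)/(n\rho)$. By the matrix Bernstein inequality \citep[Lemma~2.1]{dws}, with probability at least $1-\zeta$,
\[
\|\hA-\A\|_2=O\bigl(\max\{\sqrt v,\ v/(\mu_0\|\A\|_F)\}\bigr).
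\]
If $v\le\epsilon^2T^2/(Ck)$, the maximum equals $\sqrt v$, and Eq.~\eqref{eq:suff} gives the following.

\begin{theorem}
With probability at least $1-\zeta$,
\[
\|\hA_k-\A\|_F\le(1+\epsilon)T\qquad\text{if}\qquad\rho\ge\frac{C\mu_0^2\,k\,\|\A\|_F^2\log(n/\zeta)}{n\,\epsilon^2\,T^2}.
\]
\end{theorem}

\subsection{High-rank matrix de-noising}

Let $\hA=\A+\E$, where $\E$ is symmetric with independent $\mathcal N(0,\nu^2/n)$ entries on and above the diagonal. Then $\|\E\|_2=O(\nu)$ with probability at least $0.8$ \citep[Section~4.4]{versh}, and Eq.~\eqref{eq:norm} applies.

\begin{theorem}
For every $\nu>0$, with probability at least $0.8$, the bound $\|\hA_k-\A\|_F\le\|\A-\A_k\|_F+C\sqrt k\,\nu$ holds for all $k$ simultaneously.
\end{theorem}

\subsection{Low-rank estimation of high-dimensional covariance}

Let $\hA=N^{-1}\sum_{i=1}^NX_iX_i^\top$ for independent $X_i\sim\mathcal N(\vct0,\A)$, and let $r_e=\tr(\A)/\|\A\|_2$. \citet{kl} proved $\mathbb E\|\hA-\A\|_2=O(\|\A\|_2\max\{\sqrt{r_e/N},r_e/N\})$. We combine this with Markov's inequality and Eq.~\eqref{eq:suff}.

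\begin{theorem}
If $N\ge Cr_e\max\{1,\ k\|\A\|_2^2/(\epsilon^2T^2)\}$, then $\|\hA_k-\A\|_F\le(1+\epsilon)T$ with probability at least $0.8$.
\end{theorem}

\section{Proof Sketch of Theorem~\ref{thm:main}}

This section describes the argument, and Appendix~\ref{sec:proofs} contains the complete proofs.

Let $\mP$ and $\hP$ project onto the top-$k$ left singular subspaces of $\A$ and $\hA$. Expanding the excess error around $\hA$ gives
\[
\Ex(\A,\hA_k)\le k\delta^2+2\delta\|(\hP-\mP)\hA\|_*-\tr\bigl[(\hP-\mP)\hA\hA^\top\bigr].
\]
The last two terms can both be large, so they must be estimated together. The difference $\hP-\mP$ splits over $k$ orthogonal planes. On the $i$th plane it is a reflection multiplied by $s_i$, the sine of a principal angle. If this plane were spanned by the singular vectors belonging to $\hat p_i$ and $\hat q_i$, it would contribute $(\hat p_i+\hat q_i)(2\delta s_i-(\hat p_i-\hat q_i)s_i^2)$. Maximizing over $s_i$ would then give Eq.~\eqref{eq:main}.

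The main work is to show that no other position of the planes is worse. Below the cut-off, von Neumann's inequality suffices. Above the cut-off, the two terms have opposite signs. There we complete a square and apply logarithmic majorization to the part of the square that is convex on a logarithmic scale. The remaining part is absorbed by enlarging the angles.

For Theorem~\ref{thm:gap} we expand around $\A$ instead. We use a weighted form of the $\sin2\Theta$ inequality of \citet{dk}, with one Lagrange multiplier for each plane. For Theorem~\ref{thm:all} we split the spectrum at a fixed level, as \citet{rw} do for the excess risk of PCA, and integrate a bound in the style of \citet{wedin} over all distances from that level.

\section{Discussion}

Two problems are not settled here.

\subsection{Exact values for clustered spectra}

Theorem~\ref{thm:main} is exact for every $\hA$. For fixed $\A$ with a small gap, Theorem~\ref{thm:all} gives only the order of $W(\A,\delta)$, and its constants have not been optimized.

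\begin{question}
What is the exact value of $W(\A,\delta)$ when $\sigma_k-\sigma_{k+1}\le2\delta$?
\end{question}

\subsection{Optimal estimators}

Our lower bounds concern arbitrary perturbations of bounded spectral norm. They make no claim of minimax optimality in the three random models above. Even in the deterministic model, a factor of two remains.

\begin{question}
Given $\hA$ and $\delta$, which $\mat B$ of rank at most $k$ minimizes $\max_{\|\hA-\A\|_2\le\delta}\Ex(\A,\mat B)$?
\end{question}

\appendix

\section{Proofs of Theorems~\ref{thm:main}, \ref{thm:gap} and \ref{thm:all}}\label{sec:proofs}

Fix SVDs of $\A$ and $\hA$. Let $\mP$ and $\hP$ project onto the spans of their first $k$ left singular vectors. Let $\hQ$ be the corresponding right projector of $\hA$, so that $\hA_k=\hP\hA=\hA\hQ$. The standard facts we use are stated in Appendix~\ref{sec:tech}.

\begin{lemma}\label{lem:id}
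With $L=\tr[(\mP-\hP)\A\A^\top]$,
\begin{align}
\Ex(\A,\hA_k)&=L+\|\hP\E\|_F^2\label{eq:id1}\\
&=\|\mP\E\|_F^2+2\langle(\hP-\mP)\hA,\E\rangle-\tr\bigl[(\hP-\mP)\hA\hA^\top\bigr].\label{eq:id2}
\end{align}
If $\mP$ is replaced by any other rank-$k$ projector, the last expression is at most $\Ex(\A,\hA_k)$.
\end{lemma}

\begin{proof}
As in \citet{lhz}, write $\hA_k-\A=\hP\E-\hP^\perp\A$. The two terms are orthogonal and $T=\|\mP^\perp\A\|_F$, which gives Eq.~\eqref{eq:id1}. Substituting $\A=\hA-\E$ gives Eq.~\eqref{eq:id2}. This substitution is valid for any projector in place of $\mP$, and $\mP$ maximizes $L$ among projectors of rank $k$.
\end{proof}

We next set up the principal planes \citep[Section~VII.1]{bhatia}. Let $\mat\Pi,\mat\Pi'$ be rank-$k$ projectors on $\mathbb R^m$, where $m\ge2k$. There are an orthonormal basis $\vct x_1,\dots,\vct x_k$ of $\Range(\mat\Pi)$, orthonormal vectors $\vct y_1,\dots,\vct y_k\in\Null(\mat\Pi)$, and angles $\pi/2\ge\theta_1\ge\dots\ge\theta_k\ge0$ with the following property. Put $s_i=\sin\theta_i$, $c_i=\cos\theta_i$ and
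\[
\vct x_i'=c_i\vct x_i+s_i\vct y_i,\qquad\vct y_i'=-s_i\vct x_i+c_i\vct y_i .
\]
Then the $\vct x_i'$ form an orthonormal basis of $\Range(\mat\Pi')$, and the $\vct y_i'$ are orthonormal in $\Null(\mat\Pi')$.

The difference $\mat\Pi-\mat\Pi'$ vanishes on the orthogonal complement of the planes $\operatorname{span}(\vct x_i,\vct y_i)$. On the $i$th plane it acts as
\begin{equation}\label{eq:refl}
s_i\mat R_i,\qquad\mat R_i=\begin{pmatrix}s_i&-c_i\\-c_i&-s_i\end{pmatrix},
\end{equation}
and $\mat R_i$ is a reflection. If $\mat N$ is symmetric and commutes with $\mat\Pi$, then $\vct x_i^\top\mat N\vct y_i=0$, and hence
\begin{equation}\label{eq:trace}
\tr[(\mat\Pi-\mat\Pi')\mat N]=\sum_{i=1}^ks_i^2\,(\vct x_i^\top\mat N\vct x_i-\vct y_i^\top\mat N\vct y_i).
\end{equation}

\begin{lemma}\label{lem:block}
Suppose $\mat\Pi$ projects onto the span of the first $k$ left singular vectors of $\mat M$. Let $(\kappa_i)_{i\le k}$ and $(\mu_i)_{i\le k}$ be nonnegative and nonincreasing. Let $\mat K$ act on the $i$th plane as $\kappa_i$ times a reflection, and vanish on the complement of the planes. With $\mat K_1=\sum_i\kappa_i\vct x_i\vct x_i^\top$ and $\mat K_2=\sum_i\kappa_i\vct y_i\vct y_i^\top$,
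\begin{gather*}
\|\mat K\mat M\|_*\le\|\mat K_1\mat M\|_*+\|\mat K_2\mat M\|_*,\qquad
\|\mat K_2\mat M\|_*\le\sum_i\kappa_i\sigma_{k+i}(\mat M),\\
\sum_i\mu_i\|\mat M^\top\vct y_i\|_2^2\le\sum_i\mu_i\sigma_{k+i}(\mat M)^2 .
\end{gather*}
\end{lemma}

\begin{proof}
The first inequality holds because $\mat K$ is an orthogonal matrix times $\mat K_1+\mat K_2$. On the left sides of the other two, $\mat M$ can be replaced by $\mat\Pi^\perp\mat M$, whose $i$th singular value is $\sigma_{k+i}(\mat M)$. Apply Lemma~\ref{lem:vn} to $\mat K_2$ and $\mat\Pi^\perp\mat M$, and then to $\sum_i\mu_i\vct y_i\vct y_i^\top$ and $\mat\Pi^\perp\mat M\mat M^\top\mat\Pi^\perp$.
\end{proof}

The next lemma handles the singular values above the cut-off.

\begin{lemma}\label{lem:top}
Let $\mat S=\diag(s_1,\dots,s_k)$ with $1\ge s_1\ge\dots\ge s_k\ge0$. Let the $k\times k$ matrix $\mat G$ have singular values $\hat p_1\le\dots\le\hat p_k$. Put $\bar s_i=\max\{s_i,\min\{1,\delta/\hat p_i\}\}$, where $\delta/0=\infty$. Then
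\[
2\delta\|\mat S\mat G\|_*-\|\mat S\mat G\|_F^2\le\sum_{i=1}^k(2\delta\bar s_i\hat p_i-\bar s_i^2\hat p_i^2).
\]
\end{lemma}

\begin{proof}
Let $\tau_i=\sigma_i(\mat S\mat G)$. The left side equals $k\delta^2-\sum_i(\tau_i-\delta)_+^2-\sum_i(\delta-\tau_i)_+^2$. Since $z\mapsto(e^z-\delta)_+^2$ is convex, Lemma~\ref{lem:gn} gives
\[
\sum_i(\tau_i-\delta)_+^2\ge\sum_i(s_i\hat p_i-\delta)_+^2
\]
for invertible $\mat S,\mat G$. The singular case follows by continuity. Since $\tau_i\le\sigma_i(\mat G)$, we also have $\sum_i(\delta-\tau_i)_+^2\ge\sum_i(\delta-\hat p_i)_+^2$. It remains to observe that
\[
(s_i\hat p_i-\delta)_+^2+(\delta-\hat p_i)_+^2=(\bar s_i\hat p_i-\delta)^2 .
\]
Indeed, $\bar s_i=1$ if $\hat p_i\le\delta$, and $\bar s_i\hat p_i=\max\{s_i\hat p_i,\delta\}$ otherwise.
\end{proof}

In each lower-bound construction, we use orthogonal invariance to assume that the given matrix is diagonal with nonnegative, nonincreasing entries. Only its leading $m\times m$ block is modified. \emph{Block $i$} means the $2\times2$ principal submatrix on the coordinates $(k+1-i,\,k+i)$.

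\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} Take the principal planes of $\mat\Pi=\hP$ and $\mat\Pi'=\mP$. In Eq.~\eqref{eq:id2}, the first term is at most $k\delta^2$ and the second is at most $2\delta\|(\hP-\mP)\hA\|_*$. Expand the third by Eq.~\eqref{eq:trace}. Lemma~\ref{lem:block}, with $\mat K=\hP-\mP$, $\kappa_i=s_i$ and $\mu_i=s_i^2$, then gives
\[
\Ex(\A,\hA_k)\le k\delta^2+2\delta\|\mat K_1\hA\|_*-\|\mat K_1\hA\|_F^2+\sum_i(2\delta s_i\hat q_i+s_i^2\hat q_i^2).
\]
Write $\hA_k=\widehat{\mat U}\widehat{\mat D}\widehat{\mat V}^\top$ with $\widehat{\mat D}$ of size $k\times k$, and let $\mat X=(\vct x_1,\dots,\vct x_k)$. Then $\mat K_1\hA=\mat X\mat S\mat G\widehat{\mat V}^\top$, where $\mat G=\mat X^\top\widehat{\mat U}\widehat{\mat D}$ and $\mat X^\top\widehat{\mat U}$ is orthogonal. By Lemma~\ref{lem:top} and $s_i\le\bar s_i\le1$,
\[
\Ex(\A,\hA_k)\le k\delta^2+\sum_i(\hat p_i+\hat q_i)\bigl(2\delta\bar s_i-(\hat p_i-\hat q_i)\bar s_i^2\bigr)\le k\delta^2+\sum_i(\hat p_i+\hat q_i)H(\hat p_i-\hat q_i).
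\]

\emph{Attainment.} Let $\hA$ be diagonal and $\hat g_i=\hat p_i-\hat q_i$. Choose $s_i=\min\{1,\delta/\hat g_i\}$, the maximizer in the definition of $H(\hat g_i)$, and put $c_i=\sqrt{1-s_i^2}$. Let $\E$ equal $\delta\mat R_i$ on block $i$ and zero elsewhere, with $\mat R_i$ as in Eq.~\eqref{eq:refl}. Then $\|\E\|_2=\delta$. Put $\A=\hA-\E$, and evaluate Eq.~\eqref{eq:id2} at the projector onto the span of the vectors $(c_i,s_i)^\top$, one in each block. Lemma~\ref{lem:id} gives
\[
\Ex(\A,\hA_k)\ge\sum_i\bigl[\delta^2+2\delta s_i(\hat p_i+\hat q_i)-s_i^2(\hat p_i^2-\hat q_i^2)\bigr],
\]
which is the right-hand side of Eq.~\eqref{eq:main}.

\emph{Other estimators.} Obtain $\A_\pm$ from the diagonal matrix $\hA$ by setting both off-diagonal entries of every block to $\pm\delta$. Then $\|\A_\pm-\hA\|_2=\delta$. Block $i$ of $\A_\pm$ has the eigenvalue $\hat p_i+\xi_i$, where
\[
2\xi_i=\sqrt{\hat g_i^2+4\delta^2}-\hat g_i,\qquad \xi_i^2+\hat g_i\xi_i=\delta^2 .
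\]
Hence $\|(\A_\pm)_k\|_F^2\ge\sum_i(\hat p_i+\xi_i)^2$. If $\mat B$ has rank at most $k$, the Eckart--Young theorem gives $\|\mat B\|_F^2-2\langle\mat B,\hA\rangle\ge-\sum_i\hat p_i^2$. So by Eq.~\eqref{eq:excess},
\[
\frac{\Ex(\A_+,\mat B)+\Ex(\A_-,\mat B)}2\ge\sum_i(2\hat p_i\xi_i+\xi_i^2)=k\delta^2+\sum_i(\hat p_i+\hat q_i)\xi_i .
\]
For $s\in[0,1]$ we have $s^2+(1-s^2)^2\le1$, so Cauchy--Schwarz gives $2\delta s+g(1-s^2)\le\sqrt{g^2+4\delta^2}$. Thus $H(\hat g_i)\le2\xi_i$, which proves the last claim.
\end{proof}

For the rest of this section, the principal planes are those of $\mat\Pi=\mP$ and $\mat\Pi'=\hP$. Put $\alpha_i=\|\A^\top\vct x_i\|_2\ge\sigma_k$ and $\beta_i=\|\A^\top\vct y_i\|_2\le\sigma_{k+1}$. By Eq.~\eqref{eq:trace}, $L=\sum_is_i^2(\alpha_i^2-\beta_i^2)$.

\begin{lemma}[Weighted $\sin2\Theta$ inequality]\label{lem:sin2}
For $\kappa_i\ge0$, let $\mat K=-\sum_i\kappa_i(\vct x_i'\vct y_i'^\top+\vct y_i'\vct x_i'^\top)$. Then
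\[
\sum_i\kappa_i\sin(2\theta_i)\,(\alpha_i^2-\beta_i^2)\le2\delta\|\mat K\A\|_* .
\]
\end{lemma}

\begin{proof}
Since $\vct x_i^\top\A\A^\top\vct y_i=0$, the left side equals $\tr(\mat K\A\A^\top)$. Split $\A=\mat D+\mat F$, where
\[
\mat D=\hP\A\hQ+\hP^\perp\A\hQ^\perp,\qquad
\mat F=\hP\A\hQ^\perp+\hP^\perp\A\hQ=-\hP\E\hQ^\perp-\hP^\perp\E\hQ .
\]
The two summands of $\mat F$ have orthogonal row spaces and orthogonal column spaces, so $\|\mat F\|_2\le\delta$. Both $\mat D\mat D^\top$ and $\mat F\mat F^\top$ commute with $\hP$, while $\hP\mat K\hP=\hP^\perp\mat K\hP^\perp=\mat0$. Hence $\tr(\mat K\mat D\mat D^\top)=\tr(\mat K\mat F\mat F^\top)=0$, and
\[
\tr(\mat K\A\A^\top)=2\tr(\mat K\mat D\mat F^\top)=2\langle\mat K\A,\mat F\rangle\le2\delta\|\mat K\A\|_* .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
\emph{The angles are below $\pi/4$.} Take $\kappa=(1,0,\dots,0)$. Lemma~\ref{lem:sin2} and the first inequality of Lemma~\ref{lem:block} give $\sin(2\theta_1)(\alpha_1^2-\beta_1^2)\le2\delta(\alpha_1+\beta_1)$. Since $\alpha_1-\beta_1>2\delta$, it follows that $\theta_1\ne\pi/4$. The same argument applies to $\A+z\E$ for each $z\in[0,1]$. By Weyl's inequality these matrices have a positive $k$th gap, so their top-$k$ projectors vary continuously with $z$. The largest angle is therefore continuous, and it is zero at $z=0$. Hence $\theta_1<\pi/4$.

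\emph{Reduction to scalars.} Choose
\[
\kappa_i=\tfrac12\tan2\theta_i,\qquad\mu_i=\kappa_i\sin2\theta_i-s_i^2=\tfrac12(\sec2\theta_i-1).
\]
Both sequences are nonnegative and nonincreasing. Lemmas~\ref{lem:sin2} and \ref{lem:block}, together with $\|\mat K_1\A\|_*\le\sum_i\kappa_i\alpha_i$, yield
\[
L\le2\delta\|\mat K\A\|_*-\sum_i\mu_i(\alpha_i^2-\beta_i^2)\le\sum_i(\alpha_i+q_i)\bigl(2\delta\kappa_i-(\alpha_i-q_i)\mu_i\bigr).
\]
For $g>2\delta$, Cauchy--Schwarz gives $g\ge2\delta\sin2\theta_i+\sqrt{g^2-4\delta^2}\cos2\theta_i$, so
\[
2\delta\kappa_i-g\mu_i=\frac g2-\frac{g-2\delta\sin2\theta_i}{2\cos2\theta_i}\le h(g).
\]
Thus $L\le\sum_i\Phi(\alpha_i,q_i)$, where $\Phi(p,q)=(p+q)h(p-q)$ for $p\ge\sigma_k$ and $0\le q\le\sigma_{k+1}$.

\emph{Rearrangement.} On $(2\delta,\infty)$, the function $h$ is positive, decreasing and convex, and so is $h^2$. Moreover $gh(g)=\delta^2+h(g)^2$. Consequently
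\[
\Phi(p,q)=\delta^2+h(p-q)^2+2q\,h(p-q),\qquad\partial_p\partial_q\Phi=-(h^2)''+2h'-2qh''\le0,
\]
with the derivatives evaluated at $p-q$. The first formula shows that $\Phi$ is convex and decreasing in $p$. Hence $z\mapsto\Phi(\sqrt z,q)$ is convex.

Let $\vct u_j$ be the left singular vectors of $\A$. We have $\alpha_i^2=\sum_jw_{ij}p_j^2$, where the $k\times k$ matrix $w_{ij}=(\vct x_i^\top\vct u_{k+1-j})^2$ is doubly stochastic. By Jensen's inequality and Birkhoff's theorem,
\[
L\le\sum_{i,j}w_{ij}\Phi(p_j,q_i)\le\max_{\pi}\sum_i\Phi(p_{\pi(i)},q_i),
\]
where $\pi$ ranges over permutations. Now $p_j$ is nondecreasing, $q_i$ is nonincreasing, and $\partial_p\partial_q\Phi\le0$. Undoing an inversion of $\pi$ therefore cannot decrease the sum, so the identity is a maximizer. The upper bound follows from Eq.~\eqref{eq:id1} and $\|\hP\E\|_F^2\le k\delta^2$.

\emph{Attainment.} Let $\A$ be diagonal, $g_i=p_i-q_i$ and $h_i=h(g_i)<\delta$. Rotate the basis of block $i$, on both sides, by the angle $\frac12\arcsin(2\delta/g_i)$. The block becomes
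\[
\begin{pmatrix}p_i-h_i&-\delta\\-\delta&q_i+h_i\end{pmatrix}.
\]
Obtain $\hA$ by deleting these off-diagonal entries, so that $\|\E\|_2=\delta$. Since $\sigma_k-\delta>\sigma_{k+1}+\delta$, the truncation $\hA_k$ keeps exactly the entries $p_i-h_i$. By Eq.~\eqref{eq:excess},
\[
\Ex(\A,\hA_k)=\sum_i\bigl[p_i^2-(p_i-h_i)^2\bigr]=\sum_i\bigl[\delta^2+(p_i+q_i)h_i\bigr].\qedhere
\]
\end{proof}

To prove Theorem~\ref{thm:all}, put $t=\sigma_{k+1}$ and write $(\A\A^\top)^{1/2}=t\mat I+\mat M_+-\mat M_-$, where
\[
\mat M_+=\sum_{j\le k}(\sigma_j-t)\vct u_j\vct u_j^\top,\qquad\mat M_-=\sum_{j>k}(t-\sigma_j)\vct u_j\vct u_j^\top .
\]
In nondecreasing order, the eigenvalues of $\mat M_+$ on $\Range(\mP)$ are $a_i=\sigma_{k+1-i}-t$. Those of $\mat M_-$ on $\Null(\mP)$ are $b_i=t-\sigma_{k+i}$. Let $(\lambda_j^+)$ and $(\lambda_j^-)$ list the numbers $\psi(a_i)$ and $\psi(b_i)$, respectively, in nonincreasing order. Set
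\[
\gamma_i=\vct x_i^\top\mat M_+\vct x_i+\vct y_i^\top\mat M_-\vct y_i .
\]

\begin{lemma}\label{lem:two}
We have $s_i\gamma_i\le8\delta$ for every $i$. Moreover, for every $I\subseteq\{1,\dots,k\}$,
\[
\sum_{i\in I}s_i^2\gamma_i\le9\sum_{j\le|I|}(\lambda_j^++\lambda_j^-).
\]
\end{lemma}

\begin{proof}
Let $\mat Z_+=\hP^\perp$ and $\mat Z_-=\hP$. Write $\mathbf 1[\mat M\ge u]$ for the spectral projector of $\mat M$ onto eigenvalues at least $u$. If $\mat M$ is PSD, then $\mat M=\int_0^\infty\mathbf 1[\mat M\ge u]\,du$. Lemma~\ref{lem:wedin} says that
\begin{equation}\label{eq:leak}
\bigl\|\mathbf 1[\mat M_\pm\ge u]\,\mat Z_\pm\bigr\|_2\le2\delta/u\qquad(u>0).
\end{equation}

For the first claim we may assume $s_i>0$. Since $\mP\vct y_i'=-s_i\vct x_i$ and $\vct y_i'\in\Range(\mat Z_+)$, Eq.~\eqref{eq:leak} gives $s_i\|\mathbf 1[\mat M_+\ge u]\vct x_i\|_2\le2\delta/u$. Therefore
\[
\vct x_i^\top\mat M_+\vct x_i\le\int_0^\infty\min\Bigl\{1,\frac{4\delta^2}{s_i^2u^2}\Bigr\}\,du=\frac{4\delta}{s_i}.
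\]
The same bound holds for $\vct y_i^\top\mat M_-\vct y_i$, because $\mP^\perp\vct x_i'=s_i\vct y_i$ and $\vct x_i'\in\Range(\mat Z_-)$.

For the second claim, note that $s_i^2\gamma_i=\vct y_i'^\top\mat M_+\vct y_i'+\vct x_i'^\top\mat M_-\vct x_i'$. By Ky Fan's principle, it suffices to show that the $j$th largest eigenvalue of $\mat Z_\pm\mat M_\pm\mat Z_\pm$ is at most $9\lambda$, where $\lambda=\lambda_j^\pm$.

Delete from $\mat M_\pm$ the $j-1$ rank-one terms with the largest values of $\psi$, and call the remainder $\mat M'$. If $\lambda=0$, then $\mat M'=\mat0$. Otherwise, every eigenvalue of $\mat M'$ is either at most $\lambda$ or at least $\delta^2/\lambda$. By Eq.~\eqref{eq:leak},
\[
\|\mat Z_\pm\mat M'\mat Z_\pm\|_2\le\lambda+\int_\lambda^\infty\frac{4\delta^2}{\max\{u,\delta^2/\lambda\}^2}\,du\le9\lambda .
\]
The deleted part has rank at most $j-1$, so Weyl's inequality completes the proof.
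\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
\emph{Upper bound.} Expand $\A\A^\top=t^2\mat I+2t(\mat M_+-\mat M_-)+\mat M_+^2+\mat M_-^2$. Using $\tr(\mP-\hP)=0$ and Eq.~\eqref{eq:trace},
\[
L=2t\sum_is_i^2\gamma_i+\tr(\hP^\perp\mat M_+^2)-\tr(\hP\mat M_-^2).
\]
Lemma~\ref{lem:wedin} gives $(\sigma_j-t)\|\hP^\perp\vct u_j\|_2\le2\delta$ for $j\le k$, so the middle term is at most $4k\delta^2$. By Eq.~\eqref{eq:id1},
\begin{equation}\label{eq:lin}
\Ex(\A,\hA_k)\le5k\delta^2+2t\sum_is_i^2\gamma_i .
\end{equation}
Let $g_i=a_i+b_i=p_i-q_i$, and let $r$ be the number of $i\le k$ with $g_i\le\delta$. Relabel the planes so that $\gamma_1\le\dots\le\gamma_k$. We treat the first $2r$ planes and the remaining ones separately.

If $z\ge0$ and $0\le z'\le\delta$, then $\psi(z+z')\ge\psi(z)/2$. This is clear when $z+z'\le\delta$, and otherwise it follows from $z+z'\le2\max\{z,\delta\}$. Match the $r$ numbers $a_i$ having the largest values of $\psi$ with $b_1,\dots,b_r$, all of which are at most $\delta$. This partial matching extends to an injection $\pi$, so $\sum_{j\le r}\lambda_j^+\le2\Psi$. Exchanging the roles of $a$ and $b$ gives $\sum_{j\le r}\lambda_j^-\le2\Psi$. By Lemma~\ref{lem:two},
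\[
\sum_{j\le\min\{2r,k\}}s_j^2\gamma_j\le18\sum_{j\le r}(\lambda_j^++\lambda_j^-)\le72\,\Psi .
\]

For $2r<j\le k$, Ky Fan's principle on $\Range(\mP)$ and on $\Null(\mP)$ gives
\[
j\gamma_j\ge\sum_{i\le j}\gamma_i\ge\sum_{i\le j}g_i\ge\tfrac j2\,g_{\lceil j/2\rceil}.
\]
Here $g_{\lceil j/2\rceil}>\delta$. Lemma~\ref{lem:two} now yields $s_j^2\gamma_j\le64\delta^2/\gamma_j\le128\,\psi(g_{\lceil j/2\rceil})$. These terms sum to at most $256\sum_i\psi(g_i)\le256\,\Psi$. Thus $\sum_is_i^2\gamma_i\le328\,\Psi$, and Eq.~\eqref{eq:lin} gives the upper bound.

\emph{Lower bound.} Let $\A$ be diagonal. Adding $\delta$ to its first $k$ diagonal entries gives excess error $k\delta^2$.

Next, let $\pi$ attain $\Psi$ and put $d_j=\sigma_j-\sigma_{\pi(j)}$. Obtain $\hA$ by conjugating the block on the coordinates $(j,\pi(j))$ with a rotation whose sine is $s_j=\min\{1,\delta/d_j\}$. This changes the block by $d_js_j\le\delta$ in spectral norm. The singular values are unchanged, so the rotated copy of $\A_k$ is a valid choice of $\hA_k$. By Eq.~\eqref{eq:excess},
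\[
\Ex(\A,\hA_k)=2\sum_{j\le k}\bigl[\sigma_j^2-\sigma_j(\sigma_j-d_js_j^2)\bigr]=2\sum_{j\le k}\sigma_j\psi(d_j)\ge2t\Psi .\qedhere
\]
\end{proof}

\section{Proof of corollaries}\label{sec:cor}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
The formula for $H$ gives $H(g)\le2\delta$ and $(2\delta+g)H(g)\le4\delta^2$. With $g=\hat p_i-\hat q_i$, Weyl's inequality $\hat q_i\le q_i+\delta$ implies
\[
(\hat p_i+\hat q_i)H(g)\le(2q_i+2\delta+g)H(g)\le4\delta q_i+4\delta^2 .
\]
So Theorem~\ref{thm:main} gives Eq.~\eqref{eq:sq}. Eq.~\eqref{eq:norm} follows because $\sum_iq_i\le\sqrt k\,T$ and $4\le2\sqrt5$.

For sharpness, fix $\sigma\ge0$ and take $\A=\diag((\sigma+2\delta)\mat I_k,\sigma\mat I_k,\mat0)$ and $\hA=\diag((\sigma+\delta)\mat I_{2k},\mat0)$. Let $\hA_k$ keep the second group of $k$ entries. The excess error is $4k\delta\sigma+5k\delta^2$. The case $\sigma=0$, which is essentially the example of \citet{lhz}, gives equality in Eq.~\eqref{eq:norm}. Lowering the first $k$ entries of both matrices slightly shows that sharpness does not depend on the tie.

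For the last assertion, let $e=\|\E_k\|_F$ and let $\mat Z$ project onto $\Range(\mP)+\Range(\hP)$. Both $\mat Z-\mP$ and $\mat Z-\hP$ are projectors of rank at most $k$. Optimality of $\hP$ gives $\|(\mat Z-\hP)\hA\|_F\le\|(\mat Z-\mP)\hA\|_F$. Hence $\|(\mat Z-\hP)\A\|_F\le w+2e$, where $w=\|(\mat Z-\mP)\A\|_F\le T$. It follows that $L=\|(\mat Z-\hP)\A\|_F^2-w^2\le4eT+4e^2$. By Eq.~\eqref{eq:id1}, $\|\hA_k-\A\|_F^2\le T^2+4eT+5e^2\le(T+\sqrt5e)^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
Let $t=\sigma_{k+1}$. Implied constants depend only on $\beta$. Convexity of $z\mapsto z^{-\beta}$ gives $p_i-t\ge\beta it/(k+1)$. Since $\psi(g)\le\min\{\delta,\delta^2/g\}$,
\[
t\Psi\le\delta^2\sum_{i=1}^k\min\Bigl\{\frac1\eta,\frac{k+1}{\beta i}\Bigr\}=O(k\delta^2\Lambda),
\]
as one sees by splitting the sum at $i=\eta k$.

Conversely, the mean value theorem gives $p_i-q_i\asymp it/k$ for $i\le(k+1)/2$. If also $i\ge\eta k$, this gap is $\Omega(\delta)$, so $t\psi(p_i-q_i)=\Omega(k\delta^2/i)$. The sum of $1/i$ over these indices is at least $\Lambda-O(1)$. Therefore $k\delta^2+t\Psi\asymp k\delta^2\Lambda$, and Theorem~\ref{thm:all} gives the first claim.

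Since $m\ge2k$ and $\beta>1/2$, we have $T^2\asymp kt^2$. Thus $W(\A,\delta)/T^2\asymp\eta^2\Lambda\le1$. The supremum of the ratio equals $\sqrt{1+W(\A,\delta)/T^2}$, which gives the second claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
Here $p_i-\sigma_{k+1}=(e^{ci}-1)\sigma_{k+1}$, so $\sigma_{k+1}\Psi\le\delta^2\sum_{i\ge1}(e^{ci}-1)^{-1}$. The series converges, and Theorem~\ref{thm:all} applies.
\end{proof}

\section{Technical lemmas}\label{sec:tech}

The first three lemmas are classical; see \citet[Chapters~III and IV]{bhatia}.

\begin{lemma}[Weyl's inequality and Ky Fan's principle]
For matrices of equal size, $\sigma_{i+j-1}(\mat X+\mat Y)\le\sigma_i(\mat X)+\sigma_j(\mat Y)$. If $\mat N$ is symmetric and $\vct z_1,\dots,\vct z_j$ are orthonormal, then $\sum_i\vct z_i^\top\mat N\vct z_i$ lies between the sum of the $j$ smallest and the sum of the $j$ largest eigenvalues of $\mat N$.
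\end{lemma}

\begin{lemma}[von Neumann's inequality]\label{lem:vn}
We have $\|\mat X\mat Y\|_*\le\sum_i\sigma_i(\mat X)\sigma_i(\mat Y)$. When the product is square, the same bound holds for $|\tr(\mat X\mat Y)|$.
\end{lemma}

\begin{lemma}[Gel'fand--Naimark--Lidskii]\label{lem:gn}
If $\mat X,\mat Y$ are invertible $k\times k$ matrices and $f:\mathbb R\to\mathbb R$ is convex, then
\[
\sum_{i=1}^kf\bigl(\log\sigma_i(\mat X\mat Y)\bigr)\ge\sum_{i=1}^kf\bigl(\log\sigma_i(\mat X)+\log\sigma_{k+1-i}(\mat Y)\bigr).
\]
\end{lemma}

The last lemma is a variant of the theorem of \citet{wedin}.

\begin{lemma}\label{lem:wedin}
Suppose $\|\E\|_2\le\delta$, and let $t=\sigma_{k+1}$ and $u>0$. For an index set $J$, let $\mat U_J$, $\mat D_J$, $\mat V_J$ collect the corresponding singular triplets of $\A$. If $J=\{j:\sigma_j\ge t+u\}$, then $\|\hP^\perp\mat U_J\|_2\le2\delta/u$. If $J=\{j:\sigma_j\le t-u\}$, then $\|\hP\mat U_J\|_2\le2\delta/u$.
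\end{lemma}

\begin{proof}
We may assume that $J$ is nonempty. In the first case, let $\omega=\max\{\|\hP^\perp\mat U_J\|_2,\|\hQ^\perp\mat V_J\|_2\}$. We have
\[
\hP^\perp\mat U_J\mat D_J=\hP^\perp\A\mat V_J=(\hA-\hA_k)\hQ^\perp\mat V_J-\hP^\perp\E\mat V_J,
\]
and the analogous identity holds for $\A^\top$. Since $\hat\sigma_{k+1}\le t+\delta$, the two identities give $(t+u)\omega\le(t+\delta)\omega+\delta$.

In the second case, write $\hA_k=\widehat{\mat U}\widehat{\mat D}\widehat{\mat V}^\top$ and let $\omega=\max\{\|\widehat{\mat U}^\top\mat U_J\|_2,\|\widehat{\mat V}^\top\mat V_J\|_2\}$. We have
\[
\widehat{\mat D}\widehat{\mat V}^\top\mat V_J=\widehat{\mat U}^\top\hA\mat V_J=\widehat{\mat U}^\top\mat U_J\mat D_J+\widehat{\mat U}^\top\E\mat V_J,
\]
and again the analogous identity holds for the transposes. Since $\hat\sigma_k\ge t-\delta$, they give $(t-\delta)\omega\le(t-u)\omega+\delta$.

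In both cases $u\omega\le\delta(1+\omega)\le2\delta$.
\end{proof}

\end{document}
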